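# Exponential Worst-Case Sample Complexity of Top-Two Pareto Front Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-Two Pareto Front Thompson Sampling (TTPFTS) is an anytime algorithm for Pareto Set Identification whose error probability is known to decay at least polynomially once the horizon is large. We determine how long the wait can be when the mean rewards are unrestricted. We construct Gaussian instances with $d$ objectives, $O(d)$ arms and constant gaps on which, with probability tending to one, TTPFTS misses almost the whole Pareto set for $e^{\Omega(d)}$ rounds while its uncertainty metric stays near zero. Uniform sampling solves these instances in $O(d\log d)$ rounds. The exponential delay persists under $t$-distributed posteriors and under any fixed number of fronts, warm-up length or variance inflation. Next, for isotropic Gaussian rewards and small gaps, we determine the worst-case sample complexity of TTPFTS jointly in the number of arms $K$, the dimension, the gap and the confidence, up to an arbitrarily small power and logarithmic factors in $d$. In the same model, sharing one perturbation across objectives removes the exponential dependence. Finally, for rewards that are only marginally subgaussian, the worst-case error probability is $T^{-1/m+o(1)}$, where $m=\min\{d,\lfloor (K-1)/2\rfloor\}$.

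## 1 Introduction

In a *Multi-Objective Multi-Armed Bandit* (MOMAB), a learner repeatedly pulls one of $K$ arms and observes a noisy vector of $d$ rewards [Drugan and Nowé, 2013]. *Pareto Set Identification* (PSI) asks for the arms whose mean vectors are undominated [Auer et al., 2016]. An *anytime* algorithm must offer an answer after every pull, without being given a budget or a confidence level.

Saerens et al. [2026] proposed an anytime algorithm, *Top-Two Pareto Front Thompson Sampling* (TTPFTS), which draws a posterior sample for each arm and pulls an arm from the first or second Pareto front of the samples. It is competitive on their benchmarks, where the budget equals the hardness $H(\nu)$ of the instance. Their general error bound, however, has an exponent of order at most $1/K$, and it only applies after a horizon that is at least exponential in $K$. We ask how much of this weakness a better analysis could remove. When there are many objectives, both features turn out to belong to the algorithm.

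**Related work.** Fixed-confidence PSI was studied by Auer et al. [2016]. Kone et al. [2025] gave a posterior-sampling algorithm for that setting, which lies outside the class treated here. With a fixed budget $T$, the elimination algorithms of Kone et al. [2024] have error exponentially small in $T/(H(\nu)\log K)$.

Polynomially likely failures caused by an unlucky start are known for regret-optimal algorithms [Fan and Glynn, 2021] and for Bayes-optimal best-arm identification [Komiyama, 2022]. The closest precedents for an exponential delay are the regret lower bounds for combinatorial Thompson sampling of Wang and Chen [2018] and Zhang and Combes [2021]. We borrow their strategy of bounding the first time at which a good action is selected. In multi-objective linear bandits, Park et al. [2025] observed that the probability of optimism in every objective shrinks exponentially, which inflates their regret upper bound, and they take several samples per objective to avoid this.

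In PSI the need for such joint optimism is less apparent. Each pull reveals every coordinate of an arm, and one good coordinate suffices to escape any given competitor. Our instances arrange for different competitors to require different coordinates.

**Contributions.** We prove an exponential lower bound for a class of front-sampling algorithms that contains TTPFTS (Theorem 4.1). For isotropic Gaussian rewards and small gaps, we give nearly matching upper and lower bounds on the worst-case sample complexity of TTPFTS (Theorem 4.2). Under the marginal subgaussianity assumed by Saerens et al., we find its exact worst-case error exponent (Theorem 4.3). A variant with shared noise has polynomial sample complexity on Gaussian instances (Theorem 4.4). Lastly, we show that the proposed uncertainty metric does not detect the failure, and that no stopping or recommendation rule repairs it (Section 5). Throughout, worst cases are taken with no bound on the means.

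## 2 MOMAB PSI Setting

An instance $\nu$ consists of reward distributions on $\mathbb R^d$, $d\ge2$, with means $\mu_1,\dots,\mu_K$.

**Definition 2.1 (Pareto Fronts).** Write $x\prec y$ if $x^c\le y^c$ for every coordinate $c$ and $x\ne y$. The first front of a family of vectors is its set of maximal elements. Each later front is the first front of what remains. Thus an arm lies outside the first $k$ fronts exactly when there is a chain of $k$ arms above it. The Pareto set $\mathcal S^\star$ is the first front of the means, and its members are called optimal.

**Definition 2.2 (Separated Instance).** An instance is $\Delta$-separated if:

- (S1) every suboptimal arm $b$ has an optimal arm $b^\star$ with $\mu_{b^\star}^c\ge\mu_b^c+\Delta$ for all $c$;
- (S2) every ordered pair of distinct optimal arms $a,a'$ has a coordinate with $\mu_a^c\ge\mu_{a'}^c+\Delta$.

Equivalently, all the usual gaps $\Delta_a$ of Auer et al. are at least $\Delta$. In particular, $H(\nu)=\sum_a\Delta_a^{-2}\le K/\Delta^2$.

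Let $\mathcal M_{\rm sub}(K,d,\Delta)$ be the class of $\Delta$-separated instances with $d$ objectives, between $3$ and $K$ arms, and $\sigma$-subgaussian marginals. An instance is *Gaussian* if its arms have laws $\mathcal N(\mu_a,\sigma^2I_d)$. The Gaussian members of the class form $\mathcal M_{\rm G}(K,d,\Delta)$.

The recommendation $\widehat{\mathcal S}_t$ is the first front of the empirical means $\widehat\mu_a(t)$ after round $t$. We assess it through the Jaccard score, the error probability and the sample complexity:

$$
J_t=\frac{|\mathcal S^\star\cap\widehat{\mathcal S}_t|}{|\mathcal S^\star\cup\widehat{\mathcal S}_t|},\qquad e_T(\nu)=\mathbb P_\nu(\widehat{\mathcal S}_T\ne\mathcal S^\star),
$$

$$
T_\delta(\nu)=\min\{T:\mathbb P_\nu(\exists t\ge T:\widehat{\mathcal S}_t\ne\mathcal S^\star)\le\delta\}.
$$

The last notion is the anytime sample complexity of Jun and Nowak [2016]. It does not ask the learner to know that it is correct.

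## 3 Algorithms

We study TTPFTS in the form analyzed by Saerens et al. Each arm is pulled once before round 1, and $N_a(t)$ counts all pulls of arm $a$ through round $t$. In round $t$ the algorithm draws

$$
\widetilde\mu_a=\widehat\mu_a(t-1)+\frac{\sigma\,\xi_{a,t}}{\sqrt{N_a(t-1)}},\qquad \xi_{a,t}\sim\mathcal N(0,I_d)\text{ independently}.
$$

With probability $\rho\in(0,1)$ it pulls a uniform arm from the first front of the samples. Otherwise it uses the second front, or the first if the second is empty. Put $q=\min\{\rho,1-\rho\}$. Every arm in the first two fronts is pulled with probability at least $q/K$.

Our first lower bound applies to a wider class.

**Definition 3.1 (Front Sampler).** A front sampler has a depth $k\ge1$, a warm-up length $v\ge1$ and probability kernels $\pi_n(\cdot\mid x_1,\dots,x_n)$ on $\mathbb R$, $n\ge v$, none of which depends on $K$ or $d$. It first pulls every arm $v$ times. In each round it draws all coordinates $\widetilde\mu_a^c$ independently, each from the kernel applied to the observations of that arm and objective. It then pulls an arm from the first $k$ sampled fronts, by any rule. The kernels must satisfy two conditions:

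1. Adding a constant to all observations translates $\pi_n$ by that constant.
2. For i.i.d. $\mathcal N(0,\sigma^2)$ observations, almost surely every $\pi_n$ gives positive mass to every open interval, and $\pi_n$ converges weakly to the point mass at $0$.

This includes TTPFTS, the version with $t$-distributed posteriors and four warm-up pulls used in the experiments of Saerens et al., and versions with any fixed variance inflation.

Finally, *shared-noise TTPFTS* uses $\xi_{a,t}=\zeta_{a,t}\mathbf 1$ with independent scalars $\zeta_{a,t}\sim\mathcal N(0,1)$. Each coordinate of the sample keeps its marginal law. Correlating Thompson samples in this way is an idea of Agrawal et al. [2017].

## 4 Theoretical Guarantees

**Theorem 4.1 (Exponential Lower Bound).** *Fix a front sampler, $\Delta>0$ and $\varepsilon\in(0,1)$. There are $\kappa>0$ and $\Delta$-separated Gaussian instances $\nu_d$, with $d$ objectives and $O(d)$ arms, such that*

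$$
\mathbb P_{\nu_d}\big(J_t\le\varepsilon\text{ for all }t\le e^{\kappa d}\big)\to1\qquad(d\to\infty).
$$

*For TTPFTS and $\Delta<\sigma/4$, one can take $\kappa=1-4\Delta/\sigma$.*

Since $H(\nu_d)=O(d)$, the delay is exponential in the hardness.

To see the mechanism, place an optimal arm at the origin. For each objective $j$, add a chain of two arms that is slightly negative in coordinate $j$ and very large elsewhere. We call this chain a *wall*. The arm at the origin reaches the top two fronts only if its sample clears every wall at once. If its first reward is $\sigma Z$ and $\Delta$ is small, this has probability about $\prod_j\Phi(Z^j)$, where $\Phi$ is the standard normal distribution function. The variables $-\log\Phi(Z^j)$ are independent standard exponentials. So the logarithm of the waiting time is roughly a Gamma variable with mean $d$.

This mechanism is essentially the worst one. Put

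$$
m=\min\{d,\lfloor(K-1)/2\rfloor\},
$$

and let $\lambda(m,\ell)$ be the Chernoff approximation to the upper $e^{-\ell}$-quantile of a Gamma variable with shape $m$. That is, $\lambda(m,\ell)$ is the unique $\lambda\ge m$ with

$$
\lambda=m+\ell+m\log(\lambda/m).
$$

It lies between $m+\ell$ and $m+\ell+\sqrt{2m\ell}$.

**Theorem 4.2 (Gaussian Sample Complexity).** *For all $\varepsilon,\rho\in(0,1)$ there is a constant $C$ with the following property. Let $K\ge5$, $d\ge2$, $0<\delta\le1/10$ and $0<\Delta\le\sigma/C$, and set*

$$
\Lambda=\frac{K\sigma^2}{\Delta^2}\,\exp\lambda\big(m,\log(K/\delta)\big).
$$

*Then TTPFTS satisfies*

$$
C^{-1}\Lambda^{1-\varepsilon}\le\sup_{\nu\in\mathcal M_{\rm G}(K,d,\Delta)}T_\delta(\nu)\le C(\Lambda\log d)^{1+\varepsilon}.
$$

Uniform sampling has $T_\delta=O(K\sigma^2\Delta^{-2}\log(Kd/\delta))$ on this class, by Lemma B.1. The worst-case slowdown of TTPFTS is therefore essentially $e^\lambda\ge e^mK/\delta$. For fixed $d$, including $d=2$, its sample complexity is $K^2\sigma^2/(\Delta^2\delta)$ up to an arbitrarily small power. For $K=2d+1$, the base of the exponential in $d$ tends to $e$ as $\Delta/\sigma\to0$.

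**Theorem 4.3 (Subgaussian Error Exponent).** *Fix $K\ge3$, $d\ge2$ and $\Delta>0$. As $T\to\infty$, TTPFTS satisfies*

$$
\sup_{\nu\in\mathcal M_{\rm sub}(K,d,\Delta)}e_T(\nu)=T^{-1/m+o(1)}.
$$

The exponent in the mixed-front bound of Saerens et al. is at most $1/(32(K-1))$, and it deteriorates when the gaps are unequal. Theorem 4.3 raises it to $1/m$ regardless of the gaps. It also shows that the order $1/K$ cannot be improved uniformly when $d\ge K/2$. The hard instance depends on $T$, but only through a scale that enters none of the constants in their bound.

**Theorem 4.4 (Shared-noise Bound).** *For all $\varepsilon,\rho\in(0,1)$ there is a constant $C$ such that, for $K\ge3$, $d\ge2$, $\delta\le1/10$ and $\Delta\le\sigma$, shared-noise TTPFTS satisfies*

$$
\sup_{\nu\in\mathcal M_{\rm G}(K,d,\Delta)}T_\delta(\nu)\le C\left(\frac{mK^2\sigma^2\log d}{\Delta^2\delta}\right)^{1+\varepsilon}.
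$$

Appendix A collects preliminaries, Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## 5 Uncertainty Quantification

Saerens et al. monitor progress through $\mathcal U_\beta$, the average Bhattacharyya coefficient between the posteriors of arms in the first and second empirical fronts. They suggest stopping when it is small. An optimal arm that has fallen to the third front does not enter this average.

**Corollary 5.1 (Undetected Failure).** *For TTPFTS and any thresholds $u_d>0$, the instances in Theorem 4.1 can be chosen so that, with probability tending to one, both $J_t\le\varepsilon$ and $\mathcal U_\beta\le u_d$ hold for all $t\le e^{\kappa d}$.*

A better statistic could warn the learner to keep sampling, but it could not shorten the wait.

**Corollary 5.2 (Other Stopping and Recommendation Rules).** *In Theorem 4.1, suppose $\Delta\le\varepsilon\sigma/\sqrt v$. There is a $\Delta$-separated Gaussian instance $\nu_d'$ with a different Pareto set such that the laws of the first $e^{\kappa d}$ rounds under $\nu_d$ and $\nu'_d$ are within total variation distance $\varepsilon+o(1)$.*

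Consequently, at any such round, every recommendation rule errs with probability at least $(1-\varepsilon)/2-o(1)$ on one of the two instances. Every stopping rule that errs with probability at most $\delta$ on both stops by round $e^{\kappa d}$ with probability at most $2\delta+\varepsilon+o(1)$.

## 6 Discussion

The guarantee of Saerens et al. can be improved substantially when there are few objectives. With many objectives, no analysis can give TTPFTS a sample complexity polynomial in the hardness and the dimension. Adding a fixed number of fronts does not help. The exponential cost comes from drawing the objectives independently, as Theorem 4.4 shows for Gaussian rewards.

These are worst-case results and do not contradict the reported experiments. Our instances have widely spread means. For TTPFTS in Theorem 4.1, means of size $O(\sigma d^{3/2})$ suffice. We leave open the worst case for means in a fixed cube at a fixed noise level, and whether the bound in Theorem 4.4 is tight.

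## A Finite-time Analysis: Model and Notation

### A.1 Reward stacks

By rescaling, take $\sigma=1$. Following Saerens et al., generate an i.i.d. stack $X_{a,1},X_{a,2},\dots$ for each arm in advance, independently of the algorithm's random seeds. The $n$th pull of arm $a$ reveals $X_{a,n}$. Write $\overline X_{a,n}$ for the average of the first $n$ entries. We often fix the stacks and take probabilities over the seeds.

We use two tail bounds proved in Appendix B of their paper. First, for $n\ge1$ and $u>0$,

$$
\mathbb P\big(\exists s\ge n:|\overline X_{a,s}^c-\mu_a^c|>u\big)\le2e^{-nu^2/2}.\tag{1}
$$

Second, if each of $t$ adapted events has conditional probability at least $p$ given the past, then

$$
\mathbb P(\text{at most }pt/2\text{ of them occur})\le e^{-pt/8}.\tag{2}
$$

### A.2 Analytic lemmas

Put $f=-\log\Phi$, and put $F(x)=\sum_cf(x^c)$ for a vector $x$ of any length. Then $e^{-F(x)}$ is the probability that $x$ plus a standard Gaussian vector is nonnegative in every coordinate. Let $\Gamma_n$ denote a sum of $n$ independent standard exponentials. If $Z\sim\mathcal N(0,I_n)$, each $f(Z^c)$ is a standard exponential, so $F(Z)$ has the law of $\Gamma_n$.

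**Lemma A.1 (Cost of optimism).** *The function $F$ is positive, convex and decreasing in each coordinate. Moreover, $\sqrt{2F}$ is $1$-Lipschitz in the Euclidean norm, and $F(sx)\le s^2F(x)$ for $s\ge1$.*

*Proof.* The first sentence holds because $\Phi$ is increasing, less than one and log-concave.

Write $\Phi(x)=e^{-x^2/2}M(x)$, where $M(x)=\mathbb E[e^{xZ}\mathbf 1\{Z>0\}]$ for a standard normal $Z$. Since $M$ is log-convex, $f''\le1$. Hence

$$
0\le f(x-f'(x))\le f(x)-f'(x)^2/2.
$$

This gives $\|\nabla F\|^2\le2F$, which is the Lipschitz claim.

For $x\ge0$, monotonicity gives $f(sx)\le f(x)$. For $x<0$, Jensen's inequality gives $M(sx)\ge M(x)^s$, and $M(x)<1$. Therefore $f(sx)\le s^2x^2/2-s\log M(x)\le s^2f(x)$. ∎

**Lemma A.2 (Gamma quantiles).** *Extend $\lambda$ to $[0,\infty)^2$ by its defining equation and $\lambda(0,\ell)=\ell$. It is nondecreasing in both arguments and homogeneous of degree one, and $m+\ell\le\lambda(m,\ell)\le m+\ell+\sqrt{2m\ell}$. For every $\eta\in(0,1)$ there is $C_\eta$ such that:*

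*(a) $|\lambda(x')-\lambda(x)|\le\eta\lambda(x)+C_\eta\|x'-x\|_1$ for all $x,x'\in[0,\infty)^2$.*

*(b) For integers $m\ge1$ and $\ell>0$, with $\lambda=\lambda(m,\ell)$ and $\theta=1-m/\lambda$, we have $e^{-\theta\lambda}\,\mathbb Ee^{\theta\Gamma_m}=e^{-\ell}$.*

*(c) For integers $m\ge1$ and $\ell\ge C_\eta$, we have $\mathbb P(\Gamma_m\ge(1-\eta)\lambda(m,\ell))\ge e^{-\ell}$.*

*Proof.* On $\lambda\ge m$, the homogeneous expression $\lambda-m-m\log(\lambda/m)$ increases in $\lambda$ and decreases in $m$. This gives monotonicity and homogeneity. The lower bound is immediate. The upper bound follows from $\log(1+u+u^2/2)\le u$ at $u=\sqrt{2\ell/m}$. In particular, $\lambda$ is continuous and $\|x\|_1\le\lambda(x)\le2\|x\|_1$.

For (a), the case $x=0$ is clear, so scale to $\|x\|_1=1$. Uniform continuity gives the claim when $\|x'-x\|_1$ is at most some $r_\eta>0$. Otherwise the left side is at most $2(1+1/r_\eta)\|x'-x\|_1$.

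Part (b) follows from $\mathbb Ee^{\theta\Gamma_m}=(1-\theta)^{-m}$.

For (c), define $\gamma$ by $\mathbb P(\Gamma_m\ge\gamma)=e^{-\ell}$. Part (b) gives $\gamma\le\lambda$. The central limit theorem gives $\inf_m\mathbb P(\Gamma_m\ge m)>0$, so $\gamma\ge m$ for large $\ell$. Thus $\gamma=\lambda(m,\ell')$ for some $\ell'\in[0,\ell]$. Using $m!\le e\sqrt m(m/e)^m$,

$$
e^{-\ell}\ge\frac{e^{-\gamma}\gamma^{m-1}}{(m-1)!}\ge\frac{e^{-\ell'}}{e\gamma}.
$$

Hence $\ell-\ell'\le\log(e\lambda)$. Since $\lambda\ge\ell$ is large, part (a) with $\eta/2$ gives $\gamma\ge(1-\eta)\lambda$. ∎

## B Finite-time Analysis: Upper Bounds

Fix $\nu\in\mathcal M_{\rm sub}(K,d,\Delta)$ and run TTPFTS or its shared-noise variant. Put

$$
n_0=\lceil128\Delta^{-2}\log(8Kd/\delta)\rceil.
$$

Let $\mathsf S$ be the event that $\|\overline X_{a,n}-\mu_a\|_\infty\le\Delta/8$ for all arms $a$ and all $n\ge n_0$. By (1), $\mathbb P(\mathsf S)\ge1-\delta/4$. As in the all-Pareto analysis of Saerens et al., an arm is *high* once it has $n_0$ pulls and is *low* before that.

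### B.1 Count targets and witness coordinates

Deeply dominated arms may stay low for a very long time. We therefore give each arm its own count target, which depends only on its stack.

Call $x\in\mathbb R^d$ *exposed* if every optimal arm $a$ has a coordinate with $x^c\ge\mu_a^c-\Delta/8$. Define a target $n_i\le n_0$ and an anchor $x_i$ as follows.

- If $i$ is optimal, put $n_i=n_0$ and $x_i=\mu_i$.
- If $i$ is suboptimal, let $s$ be the largest index below $n_0$ at which $\overline X_{i,s}$ is exposed. Put $n_i=s+1$ and $x_i=\overline X_{i,s}$. If there is no such index, put $n_i=1$. No anchor is then needed.

Every anchor is exposed.

**Lemma B.1 (Recommendation certificate).** *On $\mathsf S$, if $N_i(t)\ge n_i$ for all $i$, then $\widehat{\mathcal S}_t=\mathcal S^\star$.*

*Proof.* The empirical mean of a suboptimal arm $i$ is not exposed. This holds by the definition of $n_i$ if the arm is low, and by (S1) if it is high. So some optimal arm $a$ satisfies $\widehat\mu_i^c<\mu_a^c-\Delta/8\le\widehat\mu_a^c$ for all $c$. Thus $\widehat{\mathcal S}_t\subseteq\mathcal S^\star$.

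Every arm outside $\widehat{\mathcal S}_t$ is empirically dominated by a member of $\widehat{\mathcal S}_t$. By (S2), optimal arms are empirically incomparable. Hence none of them is outside $\widehat{\mathcal S}_t$. ∎

The next lemma is where $m$ enters.

**Lemma B.2 (Few witnesses).** *Each arm $i$ with an anchor has a nonempty set $W_i$ of at most $m$ coordinates, determined by $x_i$, with the following property. Every suboptimal arm $b\ne i$ has some $c\in W_i$ with $x_i^c\ge\mu_b^c+7\Delta/8$.*

*Proof.* Let $P=\{b^\star:b\notin\mathcal S^\star,\ b\ne i\}\setminus\{i\}$. Pair each $a\in P$ with one suboptimal $b\ne i$ satisfying $b^\star=a$. These pairs are disjoint and avoid $i$, so $|P|\le\lfloor(K-1)/2\rfloor$.

For each $a\in P$, put in $W_i$ the first coordinate with $x_i^c\ge\mu_a^c-\Delta/8$. If $P$ is empty, take $W_i=\{1\}$. When $b^\star\in P$, the claim follows from (S1). When $b^\star=i$, we have $x_i=\mu_i$ and any coordinate works. ∎

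For $1\le n<n_i$, let $p_{i,n}$ be the probability, given the stacks, that a sample of arm $i$ at count $n$ is at least $x_i$ on all of $W_i$. Let $Y_{i,n}$ be the restriction of $\overline X_{i,n}-x_i$ to $W_i$. Then

$$
-\log p_{i,n}=\begin{cases}F(\sqrt n\,Y_{i,n})&\text{for TTPFTS},\\ \max_{c\in W_i}f(\sqrt n\,Y_{i,n}^c)&\text{with shared noise}.\end{cases}\tag{3}
$$

### B.2 Reaching the targets

The following lemma adapts the waiting-time argument of Agrawal and Goyal [2013] to two fronts. In each round, either some low arm is selectable anyway, or an optimistic draw makes arm $i$ itself selectable.

**Lemma B.3 (Waiting time).** *Let $p>0$ satisfy $\mathbb P(\exists i,\ \exists n<n_i:p_{i,n}<p)\le\delta/2$. Then*

$$
T_\delta(\nu)\le\lceil\log_2(4K/\delta)\rceil\,M,\qquad M=\left\lceil\frac{4Kn_0}{q}\Big(K+\frac1p\Big)\right\rceil.
$$

*Proof.* Fix stacks in $\mathsf S$ with all $p_{i,n}\ge p$. Consider a round that begins with $N_i<n_i$, and condition on the past. Define three events:

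- $\mathsf{Box}$: every high arm's sample is within $\Delta/8$ of its empirical mean in every coordinate.
- $\mathsf{Low}$: after deleting arm $i$, some low arm lies in the first two sampled fronts.
- $\mathsf{Opt}$: $\widetilde\mu_i^c\ge x_i^c$ for all $c\in W_i$.

A Gaussian union bound gives $\mathbb P(\mathsf{Box})\ge1/2$. The event $\mathsf{Opt}$ has probability at least $p$ and is independent of the pair $(\mathsf{Box},\mathsf{Low})$.

**1. On $\mathsf{Low}$, a low arm is in the first two fronts.** Let $j$ be an arm witnessing $\mathsf{Low}$. If $i$ is not above $j$, restoring $i$ does not change the arms above $j$. If $i$ is above $j$, any chain above $i$ is also above $j$. In that case the low arm $i$ is in the first two fronts.

**2. On $(\mathsf{Box}\cap\mathsf{Opt})\setminus\mathsf{Low}$, arm $i$ is in the first two fronts.** The samples of high arms are within $\Delta/4$ of their true means. By Lemma B.2, every high arm above $i$ is optimal. By (S2), these arms are pairwise incomparable.

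Suppose that some low arm is above $i$, and choose a maximal such arm $j$. Every arm above $j$ is high and above $i$, so there is no chain of two above $j$. Then $\mathsf{Low}$ holds, a contradiction. Thus all arms above $i$ are high, and no two of them form a chain.

**3. Summation.** Writing $A$ for the pulled arm, the two steps give

$$
\mathbb P(A\text{ is low})+\frac{\mathbb P(A=i)}p\ge\frac qK\big(\mathbb P(\mathsf{Low})+\mathbb P(\mathsf{Box}\setminus\mathsf{Low})\big)\ge\frac q{2K}.
$$

Low arms receive at most $Kn_0$ pulls in total, and arm $i$ receives at most $n_0$ before reaching its target. From any history, the expected remaining time to that target is therefore at most $(2K/q)(Kn_0+n_0/p)\le M/2$.

By Markov's inequality applied repeatedly, the target is still unmet after $jM$ rounds with probability at most $2^{-j}$. For $j=\lceil\log_2(4K/\delta)\rceil$, all targets are met except with probability $\delta/4$. Lemma B.1 then applies at all later times. The excluded stacks have probability at most $3\delta/4$. ∎

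### B.3 Proof of the upper bound in Theorem 4.2, and of Theorem 4.4

**1. A reverse martingale.** Let $\nu$ be Gaussian, fix $i$, and condition on $n_i$ and $x_i$. For a suboptimal arm, the event $\{n_i=s+1\}$ and the anchor depend only on $(\overline X_{i,r})_{r\ge s}$. This family is uncorrelated with $(\overline X_{i,n}-\overline X_{i,s})_{n\le s}$, and hence independent of it.

So for both kinds of arm, $(Y_{i,n})_{n<n_i}$ is conditionally a centered Gaussian martingale in decreasing $n$. Its coordinates are independent, with variance at most $1/n$.

**2. Blocks.** Fix $\eta\in(0,1)$. Cover $[1,n_0)$ by $B=\lceil\log n_0/\log(1+\eta)\rceil$ intervals of ratio $1+\eta$. Consider the indices $n<n_i$ in one interval, and let $a$ be the smallest. By Lemma A.1,

$$
F(\sqrt n\,Y_{i,n})\le(1+\eta)F(\sqrt a\,Y_{i,n}).
$$

Take $\theta$ from Lemma A.2(b). Since $e^{\theta F}$ is convex, $\exp(\theta F(\sqrt a\,Y_{i,n}))$ is a submartingale in decreasing $n$, ending at $n=a$. Adding independent centered noise turns $\sqrt a\,Y_{i,a}$ into a standard Gaussian vector of length at most $m$. By Jensen's inequality, the terminal expectation is at most $\mathbb Ee^{\theta\Gamma_m}$. Doob's inequality and a union bound give

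$$
\mathbb P\big(\exists i,\ \exists n<n_i:F(\sqrt n\,Y_{i,n})>(1+\eta)\lambda(m,\ell)\big)\le KBe^{-\ell}.
$$

**3. Assembly.** For TTPFTS, apply Lemma B.3 with $\ell=\log(2KB/\delta)$ and $p=e^{-(1+\eta)\lambda(m,\ell)}$. Write $\lambda_\star=\lambda(m,\log(K/\delta))$. Lemma A.2(a) gives

$$
\lambda(m,\ell)\le(1+\eta)\lambda_\star+C_\eta\log(2B).
$$

Since $K\le e^{\lambda_\star}$, there is a constant $C'$, depending on $\eta$ and $\rho$, with

$$
T_\delta(\nu)\le C'\log(K/\delta)\,Kn_0(\log n_0)^{C'}e^{(1+\eta)^2\lambda_\star}.
$$

Now use $n_0=O(\Delta^{-2}\log(K/\delta)\log d)$ and $\log(K/\delta)\le\lambda_\star$. Taking $\eta=\varepsilon/4$ proves the upper bound in Theorem 4.2.

With shared noise, apply Step 2 to each coordinate of $W_i$ separately. By (3), we may take $p=e^{-(1+\eta)\lambda(1,\ell)}$ with $\ell=\log(2mKB/\delta)$. Since $\lambda(1,\ell)\le1+\ell+\sqrt{2\ell}$, Lemma B.3 proves Theorem 4.4. ∎

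### B.4 Proof of the upper bound in Theorem 4.3

Each $\sqrt n\,Y_{i,n}^c$ equals one of at most $Kdn_0^2$ variables of the form

$$
\sqrt n(\overline X_{i,n}^c-\mu_i^c)\quad\text{or}\quad\sqrt n(\overline X_{i,n}^c-\overline X_{i,s}^c),\qquad n\le s<n_0.
$$

Each of these is a linear combination of independent centered $1$-subgaussian variables, with squared coefficients summing to at most one. Put $\ell=\log(2Kdn_0^2/\delta)$. Except with probability $\delta/2$, all of them are at least $-\sqrt{2\ell}$.

Lemma A.1 and $f(0)=\log2$ give $f(-\sqrt{2\ell})\le(\sqrt\ell+1)^2$. So Lemma B.3 applies with $p=e^{-m(\sqrt\ell+1)^2}$. It gives $T_\delta(\nu)\le\delta^{-m-o(1)}$ as $\delta\to0$, uniformly over the class. Inverting this bound yields $\sup_\nu e_T(\nu)\le T^{-1/m+o(1)}$. ∎

## C Finite-time Analysis: Lower Bounds

### C.1 Wall instances

Let $\mathbf e_j$ be the $j$th basis vector, and put $\mathbf 1_{-j}=\mathbf 1-\mathbf e_j$ and $z_g=3(g-1)(\mathbf e_{d-1}-\mathbf e_d)$. Every mean has the form $\mu_a=Ly_a+o_a$, with a large scale $L$, an integer *level* $y_a$ and an offset $o_a$. The construction has $G$ hidden arms, $w$ walls of depth $k$, and a guard spacing $D\ge\Delta$.

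| Arm | Indices | Level $y_a$ | Offset $o_a$ |
|---|---|---|---|
| hidden $h_g$ | $g\le G$ | $z_g$ | $0$ |
| wall $(j,r)$ | $j\le w,\ r\le k$ | $(6G+k-r)\mathbf 1_{-j}$ | $-r\Delta\,\mathbf e_j$ |
| guard $(g,r)$ | $g\le G,\ r\le2$ | $z_g+(3-r)\mathbf 1_{-d}$ | $-rD\,\mathbf e_d$ |
| filler $(g,r)$ | $g\le G,\ r\le2$ | $z_{G+g}+(3-r)\mathbf 1$ | $0$ |

Guards and fillers are used only for Theorem 4.2. We require $w\le d-2$, except that $w\le d$ is allowed when $G=1$ and there are no guards or fillers. Rewards are Gaussian unless stated otherwise.

Call a wall or a guard pair a *barrier*. Its *key coordinate* is $j$ for wall $j$ and $d$ for a guard pair. The barriers of $h_g$ are all the walls and guard pair $g$. The table shows that levels are comparable in only two situations:

- Within a filler pair, the levels differ in every coordinate.
- A hidden arm and any one of its barriers form a chain whose levels agree exactly in the key coordinate.

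For large $L$, the optimal arms are therefore the hidden arms and the arms with $r=1$, and the instance is $\Delta$-separated.

Call a round *regular* if $\|\widetilde\mu_a-Ly_a\|_\infty<L/4$ for all $a$. Call the stacks regular if the same holds for every $\overline X_{a,n}$. For such vectors, the levels decide the order in each coordinate where they differ.

For a fixed horizon $T$, the stacks and the first $T$ rounds are regular with probability tending to one as $L\to\infty$. Indeed, centered stack averages are almost surely bounded. By translation equivariance, the law of $\widetilde\mu_a^c-\mu_a^c$ at a given count does not depend on $L$, so a union bound over rounds, arms, coordinates and counts applies. For TTPFTS, (1) and Gaussian tails show that $L$ of order $\sqrt{\log(KdT)}$ plus the largest offset suffices for failure probability $1/d$. We always choose $L$ last.

We analyze a *modified run* that pulls a uniform non-hidden arm in every irregular round. It agrees with the true run until the first such round. Say that a barrier is *closed* above a hidden arm $h$ if, in the key coordinate, its samples decrease strictly in $r$ and all exceed the sample of $h$. In every round of the modified run, conditionally on the samples:

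- **(P1)** A hidden arm is not pulled if one of its barriers is closed above it.
- **(P2)** Under TTPFTS, with $k=2$, each non-hidden arm is pulled with probability at least $q/K$.
- **(P3)** Under TTPFTS with fillers, each hidden arm is pulled with probability at most $1/G$.

All three are immediate in irregular rounds. In regular rounds, (P1) holds because a closed barrier is a chain of $k$ arms above $h$. Property (P2) holds because a non-hidden arm has at most one arm above it. Property (P3) holds because each of the first two fronts contains $G$ fillers.

Consider a barrier arm with spacing $u$, where $u=\Delta$ for walls and $u=D$ for guards. It is *misplaced* if its sample differs from its mean by at least $u/2$ in the key coordinate $c$. A two-arm barrier with no misplaced arm is closed above $h$ unless

$$
\widetilde\mu_h^c>\mu_h^c-5u/2.\tag{4}
$$

**Lemma C.1 (Barriers settle).** *In the modified TTPFTS run, conditionally on the hidden stacks, a barrier arm $a$ is misplaced in round $t+1$ with probability at most*

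$$
\min\left\{4e^{-u^2/32},\ 5\exp\Big(-\frac{qt\min\{u,1\}^2}{64K}\Big)\right\}.
$$

*The second bound also holds for the event that $|\overline X_{a,s}^c-\mu_a^c|>u/4$ for some $s\ge N_a(t)$.*

*Proof.* On $\{N_a(t)\ge n\}$, either event requires a stack average of length at least $n$ to deviate by more than $u/4$, or $|\xi_{a,t+1}^c|\ge u\sqrt n/4$. By (1) and the Gaussian tail bound, this has probability at most $4e^{-nu^2/32}$.

Take $n=1$ for the first bound. For the second, take $n=\lfloor qt/(2K)\rfloor+1$. Then (P2) and (2) give $\mathbb P(N_a(t)<n)\le e^{-qt/(8K)}$. ∎

### C.2 Proof of Theorem 4.1 and its corollaries

Take $w=d-2$ and $G=\lceil d/\varepsilon\rceil$, with no guards or fillers. Put $T=\lfloor e^{\kappa d}\rfloor$. Choose $L$ so that the stacks and the first $T$ rounds are regular with probability at least $1-1/d$. It suffices to study the modified run. Let $I_r$ be the open interval of length $\Delta$ centered at $-r\Delta$.

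**1. Hidden arms are not pulled.** For a hidden arm $h$ and a wall $j$, put

$$
P_j=\pi_v(I_{k+1}\mid X^j_{h,1:v})\prod_{r=1}^k\ \inf_{n\ge v}\pi_n(I_r\mid X^j_{(j,r),1:n}).
$$

By Definition 3.1, each infimum is over a positive sequence tending to one, so $P_j>0$ almost surely. The $P_j$ are i.i.d., and their mean $\omega>0$ does not depend on $d$ or $L$.

Condition on the stacks and on a past in which $h$ has had only its warm-up pulls. The walls then close above $h$ independently, with probabilities at least $P_j$. By (P1),

$$
\mathbb P(\text{a hidden arm is pulled in rounds }1,\dots,t)\le Gt(1-\omega)^w.\tag{5}
$$

At $t=T$ this tends to zero if $\kappa=\omega/2$.

**2. Hidden arms are not recommended.** Say that wall $j$ *buries* $h$ if $\overline X_{h,v}^j\in I_{k+1}$ and $\overline X^j_{(j,r),n}\in I_r$ for all $r$ and $n$.

Šidák's inequality [1967] states that $\mathbb P(\bigcap_n\{|V_n|<a_n\})\ge\prod_n\mathbb P(|V_n|<a_n)$ for centered jointly Gaussian $V_n$. Applied to the stack averages, it gives a positive infinite product. So burial has a probability $\omega'>0$ that does not depend on $d$, and it occurs independently across walls.

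With probability at least $1-G(1-\omega')^w$, every hidden arm is buried by some wall. Together with Step 1 and regularity, this keeps all hidden arms outside the first $k$ empirical fronts through round $T$. Then $J_t\le w/(w+G)\le\varepsilon$.

**3. The constant for TTPFTS.** Let $\kappa=1-4\Delta>0$. Use (5) for the first $d^3$ rounds. Since $K=O(d)$, summing Lemma C.1 shows that, with probability tending to one, no wall arm is misplaced after round $d^3$.

Let $Z\in\mathbb R^w$ consist of the key coordinates of the first reward of $h$. While $N_h=1$, inequality (4) holds for every wall with probability $\exp(-F(Z+\frac52\Delta\mathbf 1))$ in each round. The Gamma Chernoff bound gives $F(Z)\ge w-w^{3/4}$ except with probability $e^{-\sqrt w/2}$. So with probability tending to one this holds for all hidden arms. Lemma A.1 then gives

$$
F\big(Z+\tfrac52\Delta\mathbf 1\big)\ge\tfrac12\Big(\sqrt{2(w-w^{3/4})}-\tfrac52\Delta\sqrt w\Big)^2\ge\Big(1-\tfrac5{\sqrt2}\Delta-o(1)\Big)d.
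$$

Since $5/\sqrt2<4$, a union bound over $G$ arms and $T$ rounds shows that, with probability tending to one, no hidden arm is pulled. Step 2 is unchanged. ∎

*Proof of Corollary 5.1.* On the event in Step 2, the second empirical front is nonempty. Distinct arms have distinct levels, so their empirical means are more than $L/2$ apart. All posterior variances are at most one. The Bhattacharyya distance between two such Gaussians is at least one eighth of the squared distance between their means. Hence $\mathcal U_\beta\le e^{-L^2/32}$, and we may increase $L$. ∎

*Proof of Corollary 5.2.* Lower the first coordinate of $\mu_{h_1}$ by $2\Delta$. Wall arm $(1,1)$ now dominates $h_1$ with margin $\Delta$, and the instance remains $\Delta$-separated.

The warm-up observations of $h_1$ under the two instances can be coupled to agree except with probability at most $\Delta\sqrt v\le\varepsilon$. Share all other stacks and all seeds. The two histories then agree until $h_1$ is pulled again, which happens by round $T$ with probability $o(1)$. ∎

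### C.3 Proof of the lower bound in Theorem 4.2

We find a hidden arm that must wait about $Ke^{\lambda}$ rounds for each of order $\Delta^{-2}$ consecutive pulls. Its guards hold it back while the walls settle, and the fillers supply the factor $K$.

Put $\eta=\varepsilon/100$, $\ell=\log(K/\delta)$ and $\lambda_\star=\lambda(m,\ell)$. We first choose a large constant $R\ge1$ and then a large constant $\ell_0$. These and the implied constants below depend only on $\eta$ and $\rho$.

**1. The case $\ell\le\ell_0$.** Here $\Lambda=O(\Delta^{-2})$. Consider the two three-arm instances with means $(\pm\Delta,-1,\dots,-1)$, $0$ and $-2\cdot\mathbf 1$. For $\Delta\le1/4$ both are $\Delta$-separated, and their Pareto sets differ.

Their histories through round $T$ are within total variation distance $\Delta\sqrt{T+1}$. At $T=\lfloor1/(4\Delta^2)\rfloor-1$, one of them therefore has $e_T\ge1/4>\delta$. This proves the bound. From now on, assume $\ell>\ell_0$.

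**2. Parameters.** Use guards and fillers, with $k=2$ and

$$
G=\lceil\eta K/5\rceil,\quad w=\min\{d-2,\lfloor(K-5G)/2\rfloor\},\quad n=\lfloor\eta^2/\Delta^2\rfloor,\quad D=R/\sqrt n.
$$

There are $5G+2w\le K$ arms, and $w+4\ge(1-\eta)m$. For small enough $\Delta$ we have $n\ge R^2$. Then $\Delta\le D\le1$ and $\eta^2/2\le n\Delta^2\le\eta^2$.

Put $\ell'=\log(G/(4\delta))=\ell-O(1)$ and $\gamma=(1-\eta)\lambda(w+1,(1-\eta)\ell')$. Monotonicity and homogeneity give $\lambda(w+4,(1-\eta)\ell)\ge(1-\eta)\lambda_\star$. With Lemma A.2(a), this yields

$$
\gamma\ge(1-\eta)^3\lambda_\star-O(1)\ge(1-4\eta)\lambda_\star.
$$

Also $w+1\le2\gamma$.

**3. An unlucky hidden arm.** For a hidden arm $h$, let $Z_s\in\mathbb R^{w+1}$ be the restriction of $\sqrt s(\overline X_{h,s}-\mu_h)$ to coordinates $1,\dots,w$ and $d$. Call $h$ *unlucky* if

$$
f(Z_n^d)\ge\eta\ell'\qquad\text{and}\qquad F(Z_n)\ge\gamma.
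$$

By memorylessness of the exponential law and Lemma A.2(c), this has probability at least

$$
e^{-\eta\ell'}\,\mathbb P(\Gamma_{w+1}\ge\gamma)\ge e^{-\ell'}=4\delta/G.
$$

Some hidden arm is thus unlucky with probability at least $1-e^{-4\delta}\ge3\delta$. Condition on the vectors $Z_n$ of all hidden arms, and fix an unlucky arm $h$.

**4. Slow counts.** There are at least $\eta^2n$ integers $s\in((1-\eta^2)n,n]$. For each of them,

$$
Z_s=\sqrt{s/n}\,Z_n+E_s,
$$

where $E_s\sim\mathcal N(0,(1-s/n)I)$ is independent of $Z_n$. Call $s$ *slow* if $|E_s^d|\le1$ and $\|E_s\|\le10\eta\sqrt{w+1}$. By Markov's inequality, each $s$ is slow with probability at least $0.98$. Hence, with probability at least $0.96$, there are at least $\eta^2n/2$ slow counts. Condition on hidden stacks for which this holds.

Let $\mathbf b=(3\eta,\dots,3\eta,3R)$. For slow $s$ and large $\ell_0$, the scaling and Lipschitz properties in Lemma A.1 give

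$$
\sqrt{2f(Z_s^d+3R)}\ge(1-\eta^2)\sqrt{2\eta\ell'}-1-3R\ge\sqrt{\eta\ell},
$$

$$
\sqrt{2F(Z_s+\mathbf b)}\ge(1-\eta^2)\sqrt{2\gamma}-13\eta\sqrt{w+1}-3R\ge(1-14\eta)\sqrt{2\gamma}.
$$

Recall that $\Delta\sqrt s\le\eta$ and $D\sqrt s\le R$. At a slow count, the sample of $h$ therefore satisfies (4) for its guards with probability at most $e^{-\eta\ell/2}$. It satisfies (4) for all of its barriers with probability at most $e^{-(1-32\eta)\lambda_\star}$.

**5. Few pulls at slow counts.** Put

$$
T=\Big\lfloor\frac{\eta^2nG}{100}\,e^{(1-32\eta)\lambda_\star}\Big\rfloor.
$$

Let $V$ count the rounds $t\le T$ of the modified run in which $h$ is pulled and $N_h(t-1)$ is slow. We bound $\mathbb EV$ using (P1), (P3), Lemma C.1 and the inequality

$$
\sum_{t\ge0}\min\{1,Ae^{-at}\}\le1+\frac{1+\log A}{a}\qquad(A\ge1,\ a>0).
$$

There are three kinds of round, and $K/G\le5/\eta$.

- *A guard of $h$ is misplaced.* The expected number of such rounds is at most $250Kn/(qR^2)$. After division by $G$, they contribute at most $\eta^2n/100$ if $R$ is large enough. This fixes $R$.
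- *Neither guard is misplaced, but a wall arm is.* The expected number of such rounds is $O(K\Delta^{-2}\log K)=O(Kn\ell)$. A pull also requires (4) for the guards, which depends on the independent draw of $h$. These rounds contribute $O(n\ell e^{-\eta\ell/2})$, which is at most $\eta^2n/100$ for large $\ell_0$.
- *No barrier of $h$ has a misplaced arm.* These rounds contribute at most $(T/G)e^{-(1-32\eta)\lambda_\star}\le\eta^2n/100$.

If $N_h(T)>n$, then $h$ has been pulled at every slow count, so $V\ge\eta^2n/2$. By Markov's inequality, this has probability at most $0.06$.

**6. A late error.** Let $a$ be the guard of $h$ with $r=1$. For large $\ell_0$, the ratio $TD^2/K$ is large. By Lemma C.1, except with probability $0.1$,

$$
\overline X^d_{a,s}\ge\mu_h^d-5D/4\qquad\text{for all }s\ge N_a(T).
$$

Choose $L$ so that the stacks and the first $T$ rounds are regular except with unconditional probability $\delta$. On that event, the conclusions above also hold for the true run.

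In the true run, $h$ is almost surely pulled infinitely often. Indeed, stack averages are bounded, so while its count stays fixed, it has the largest sampled first coordinate with probability bounded away from zero. Since $N_h(T)\le n$, there is a time $t\ge T$ with $N_h(t)=n$.

For large $\ell_0$, the inequality $f(Z_n^d)\ge\eta\ell'$ forces $Z_n^d<-2R$. So $\widehat\mu_h^d(t)<\mu_h^d-2D$, and arm $a$ empirically dominates the optimal arm $h$ at time $t$. Altogether,

$$
\mathbb P(\exists t\ge T:\widehat{\mathcal S}_t\ne\mathcal S^\star)\ge3\delta(1-0.04-0.06-0.1)-\delta>\delta.
$$

Hence $T_\delta(\nu)>T\ge C^{-1}K\Delta^{-2}e^{(1-32\eta)\lambda_\star}\ge C^{-1}\Lambda^{1-\varepsilon}$. ∎

### C.4 Proof of the lower bound in Theorem 4.3

Take $G=1$, $w=m$ and $k=2$, with no guards or fillers. There are $2m+1\le K$ arms. Give the hidden arm the reward $Z\mathbf 1$, with $Z$ a standard normal scalar. Its marginals are still standard Gaussian.

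Increasing $\Delta$ only shrinks the class. By dominated convergence, we may take $\Delta$ so large that the bounds of Lemma C.1, summed over all rounds and wall arms, total at most $1/4$. We may also assume $2e^{-\Delta^2/32}\le1/8$. This choice does not depend on $T$.

Put $x=\sqrt{2\log(4T)/m}$, and condition on the first hidden reward having $Z\le-x-3\Delta$. While the hidden arm has count one, it satisfies (4) for all $m$ walls with probability at most $e^{-mx^2/2}=1/(4T)$ per round. So in the modified run it is pulled by round $T$ with probability at most $1/4+1/4$.

By (1), except with probability $1/8$, the first coordinate of every stack average of wall arm $(1,1)$ is at least $-5\Delta/4$. If this holds, the hidden arm is not pulled, and the stacks and rounds are regular, then arm $(1,1)$ empirically dominates the hidden arm at time $T$.

Choose $L$ so that irregularity has probability at most $\Phi(-x-3\Delta)/8$. Then

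$$
e_T(\nu)\ge\Big(\frac38-\frac18\Big)\Phi(-x-3\Delta)=T^{-1/m-o(1)}.
$$

Together with Section B.4, this proves Theorem 4.3. ∎
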